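# The Optimal Policy for One Nontrivial Discounted Reward Determines the Bayes Filter of a Generic Fine-Grained POMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing proofs that an agent's actions reveal an accurate world model require competence on a large family of goals. We show that under partial observability one goal can be enough. We study an open class of POMDPs with positive kernels, which we call *fine-grained*. It includes generic noisy continuous-time systems sampled at a small time step, and arbitrary positive invertible dynamics seen through a sufficiently rich noisy sensor.

Fix any reward and any discount factor below one. For almost every fine-grained POMDP, either one action is optimal at all recurrent beliefs, or the optimal policy, as a map from all histories to actions, singles out the true Bayes filter among all generic fine-grained models. The reward, the discount factor and the number of hidden states need not be known, and no resets are used. With fewer observations than states, the hidden transition and emission matrices are themselves determined. If, in addition, the optimal action switches with nonzero slope, then $\delta$-optimality on histories of length $L$ determines these matrices locally to within $O(\delta+\tau^L)$, for some $\tau<1$. The dependence on $\delta$ is optimal.

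## 1. Introduction

Must an agent that acts well contain a model of its world? For fully observed environments, the answer depends on how many goals the agent can pursue. Richens et al. (2025) recover the transition kernel from an agent that is competent on a family of increasingly deep goals. They also prove that myopic optimality forces no such model. Harwood et al. (2026) show that the optimal policy for a single reward carries only finitely many bits about the environment. These results suggest that world models are a consequence of generality.

Goyal and Yadav (2026a) carried the many-goal argument to partially observable Markov decision processes (POMDPs). Their method repeats one experiment at one belief state and sweeps a threshold on the number of successes. A belief state need never recur, so they regenerate it with episodic resets. They later recovered the stationary law of the observations without resets, again from an unbounded family of goals (Goyal and Yadav, 2026b). Both results concern observable predictions and leave the hidden dynamics unidentified.

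We make use of the non-recurrence of beliefs. If beliefs never repeat, then every history poses a new decision problem, even when the goal stays fixed. Varying the history moves the belief across the agent's decision boundary, much as a family of switch goals moves a threshold across a probability. We prove that the resulting choices can determine the hidden model exactly.

The difficulty is the boundary. For a discounted reward it is defined only implicitly by the Bellman equation. It need not be polyhedral or smooth, and it moves when the environment changes. Our main theorem assumes nothing about its regularity.

## 2. Our Contributions

**(i) A good regulator theorem for one reward.** Take almost any fine-grained POMDP in which no single action is optimal at all recurrent beliefs. Suppose an optimal agent tracks beliefs in a generic fine-grained internal model and applies a piecewise constant decision rule. Then the internal model has the true Bayes filter (Theorem 4.1). Hence the optimal policy identifies the filter, and under perceptual aliasing it identifies the hidden POMDP (Corollary 4.2).

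**(ii) Two broad regimes.** Small time steps and rich noisy sensors both produce fine-grained POMDPs, for every number of states (Theorem 4.3).

**(iii) The optimal dependence on regret.** Under aliasing and a slope condition, regret $\delta$ locally forces model error $O(\delta)$, and this order is attained (Theorem 4.4).

## 3. Setup and Definitions

### 3.1. Environment and Belief States

Fix finite action and observation sets $\mathcal A,\mathcal O$, each of size at least two. A **POMDP** $\theta$ with $S\ge2$ hidden states consists of transition matrices $T^a$ and an emission matrix $E=(E(o\mid i))$. All entries are strictly positive, and the sensor does not depend on the action. "Almost every" refers to Lebesgue measure on these parameters.

A *letter* is a pair $x=(a,o)$, and a history is a word in these letters. An *$a$-word* uses only the action $a$. Put
$$M_{(a,o)}=T^aD^o,\qquad D^o=\operatorname{diag}E(o\mid\cdot),\qquad M_{x_1\cdots x_n}=M_{x_1}\cdots M_{x_n}.$$
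Beliefs are row vectors in the simplex $\Delta$. Write $b\cdot M=bM/(bM\mathbf 1)$ and $b\cdot w=b\cdot M_w$. From an initial belief $b_0$, the belief after history $h$ is $b_0\cdot h$.

By the contraction theorem of Birkhoff (1957), there are $C$ and $\tau<1$, locally uniform in $\theta$, such that
$$|b\cdot w-\tilde b\cdot w|\le C\tau^{|w|}\,|b-\tilde b|. \tag{1}$$
Each left-infinite word $\omega$ therefore defines a belief $b(\omega)$, the limit of $b_0\cdot u$ over its suffixes $u$. We call these beliefs **recurrent** and denote their set by $\Lambda$.

Two POMDPs have the **same Bayes filter** if they have the same number of states and, after relabelling states,
$$M'_x=\kappa_x\,P^{-1}M_xP\qquad\text{for all }x, \tag{2}$$
with $P$ positive diagonal and $\kappa_x>0$. The change of coordinates $b\mapsto b\cdot P$ then turns one belief update into the other.

### 3.2. Fine-Grained POMDPs

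**Definition 3.1 (Fine-grained).** A POMDP with invertible transition matrices is *fine-grained* if there are an action $a_0$, a letter $x_1=(a_1,o_1)$ with $a_1\ne a_0$, and open balls $\Omega'\subset\Omega$ with closures in the interior of $\Delta$, such that:

- **(F1)** the sets $\Omega'\cdot w$, over nonempty $a_0$-words $w$, cover $\overline\Omega$, and $\overline{\Omega'}\subset\Omega\cdot x_1$;
- **(F2)** the set $\Omega\cup\bigcup_x\Omega\cdot x$ is connected;
- **(F3)** $\|M_x\|\,\|M_x^{-1}\|<|\mathcal O|^{1/S^2}$ in operator norm, for every letter $x$ with action $a_0$.

The first two conditions make the recurrent beliefs fill a connected region. The third ensures that different histories can have nearly the same effect. All three are open conditions on $\theta$.

**Definition 3.2 (Generic).** A POMDP is *generic* if:

- **(G1)** every $T^a$ has an inverse with no zero entry;
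- **(G2)** for some $o,o'$, the diagonal matrix $d=(D^o)^{-1}D^{o'}$ has pairwise distinct ratios $d_i/d_j$, $i\ne j$;
- **(G3)** for every $a$, distinct $a$-words of equal length have non-proportional matrices.

Almost every POMDP is generic (Lemma A.2).

### 3.3. Goals

A **goal** consists of a reward $R(i,a,o)$, a discount factor $\gamma\in[0,1)$ and an exploration rate $\eta\in[0,1)$. The reward may depend on the current hidden state, the executed action and the next observation. At each step the chosen action is replaced by a uniformly random one with probability $\eta$, and the history records the executed action. The ordinary discounted problem is the case $\eta=0$.

A *plan* $\sigma$ maps words to actions. Let $\alpha_\sigma\in\mathbb R^S$ list its expected discounted return from each hidden state, and put
$$V(b)=\max_\sigma b\alpha_\sigma,\qquad Q(b,a)=\max_{\sigma(\varnothing)=a}b\alpha_\sigma .$$
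Action $a$ is optimal at $b$ if $Q(b,a)=V(b)$. The goal is **trivial** for $\theta$ if one action is optimal at every recurrent belief. In that case an agent starting in $\Lambda$ can ignore its observations.

### 3.4. Goal-Optimality and Model-Based Agents

An **agent** is a map $\pi$ from histories to actions. It is *$\delta$-optimal at $h$* if
$$Q(b_0\cdot h,\pi(h))\ge V(b_0\cdot h)-\delta .$$
It is **optimal** if this holds with $\delta=0$ at every history. By Bellman's principle, its continuation $w\mapsto\pi(hw)$ is then an optimal plan at $b_0\cdot h$. When $\eta,\gamma>0$, every history has positive probability, so optimality just means maximizing the expected return from $b_0$.

An agent is **based on the model $\theta'$** if $\pi(h)=\varphi(b_0'\cdot h)$, with the belief computed in $\theta'$. The decision rule $\varphi$ may be any function that is *piecewise constant*, meaning locally constant on a dense open set of beliefs.

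The **greedy policy** of a POMDP and a goal plays the first optimal action in a fixed ordering of $\mathcal A$. It is based on that POMDP. Indeed, the set where an action is optimal is closed, so its boundary is nowhere dense.

## 4. Main Results and Discussion

**Theorem 4.1 (One reward forces the true filter).** *Fix $S$ and a goal. The following holds for almost every fine-grained POMDP $\theta$ for which the goal is nontrivial, and for every initial belief.*

*Suppose an optimal agent in $\theta$ is based on a generic fine-grained model $\theta'$, with any number of states. Then $\theta'$ and $\theta$ have the same Bayes filter. Moreover, after relabelling states:*

1. *if $|\mathcal O|<S$, then $\theta'=\theta$;*
2. *if $|\mathcal A|\ge3$, then $T'^a=T^a$ for all $a$, and all likelihood ratios $E(o\mid i)/E(o\mid j)$ agree.*

Thus no choice of decision rule compensates for a wrong filter in this class. Taking the decision rule to be greedy gives identification.

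**Corollary 4.2 (The policy identifies the environment).** *Let $\theta$ and the goal be as in Theorem 4.1. Suppose their greedy policy is also the greedy policy of a generic fine-grained $\theta'$, for any goal and any initial belief. Then all conclusions of Theorem 4.1 hold.*

**Theorem 4.3 (Two fine-grained regimes).**

*(a) Small time steps. Let $G^a$ be rate matrices with positive off-diagonal entries. Let $H\in\mathbb R^{S\times\mathcal O}$ have zero row sums and a column whose differences $H_{io}-H_{jo}$, $i\neq j$, are pairwise distinct. For all small $\varepsilon>0$, the POMDP*
$$T^a=I+\varepsilon^2G^a,\qquad E(o\mid i)=(1+\varepsilon H_{io})/|\mathcal O|$$
*is fine-grained.*

*(b) Rich sensors. Let the $T^a$ be positive and invertible, and let $p$ be an interior belief. Let $\mathcal K$ be a compact convex subset of the interior of $\Delta$. Suppose the interior of $\mathcal K$ contains the uniform vector and the normalization of $(p_i/(pT^a)_i)_i$ for each $a$. There is $r>0$ such that the POMDP is fine-grained whenever the normalized columns of $E$ form an $r$-dense subset of $\mathcal K$.*

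The scaling in (a) is that of a continuous-time chain observed in white noise, with time step $\varepsilon^2$.

Nontrivial goals exist for every fine-grained $\theta$ and every $\gamma$. Choose $\alpha$ so that $b\alpha$ changes sign on $\Omega$. Give $a_0$ the reward vector $(I-\gamma T^{a_0})\alpha$, give all other actions reward zero, and set $\eta=0$. The constant plans then have values $b\alpha$ and $0$, so none is optimal throughout $\Lambda$. Nontriviality persists under small changes of $\theta$ and of the goal.

For approximate optimality we need one more condition. Let $I_a=Q(\cdot,a)-\max_{a'\neq a}Q(\cdot,a')$ be the advantage of action $a$. A **sharp switch** is a belief $y\in\bigcup_w\Omega\cdot w$ at which some $I_a$ vanishes and increases along some direction at a rate bounded below. The bound must hold for all beliefs near $y$ and all parameters near $\theta$. The goal just constructed has a sharp switch when $\gamma$ is small.

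**Theorem 4.4 (Linear stability).** *Fix a goal and let $|\mathcal O|<S$. For almost every fine-grained $\theta$ with a sharp switch, there are constants $C$ and $\tau<1$ and a neighborhood $\mathcal N$ of $\theta$ with the following property. If one agent is $\delta$-optimal for this goal at all histories of length $L$, both in $\theta$ and in some $\theta'\in\mathcal N$, then*
$$\|\theta'-\theta\|\le C(\delta+\tau^L).$$
*Conversely, with a common initial belief, an optimal agent in $\theta$ is $C\|\theta'-\theta\|$-optimal at all histories in every $\theta'\in\mathcal N$.*

*Proof.* The proofs of all three theorems are in Appendix A.5. ∎

### 4.1. Strategy of the Proof

In a fine-grained model, many different pasts lead to the same internal belief. The agent follows the same plan after all of them. That plan must be optimal at every true belief these pasts produce, and therefore on the convex hull of those beliefs. There are two cases.

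Suppose first that some hull has nonempty interior. Then $V$ is affine on a ball and on all its images under belief updates. We show that the images under $a_0$-words alone cover almost all of $\Omega$. So $V$ can bend only on a null set that does not depend on $T^{a_1}$. Appending the letter $x_1$ confines the bending to a second null set, which moves with $T^{a_1}$. The bending cannot both stand still and move. For almost every environment, $V$ is therefore affine and the goal is trivial.

Suppose instead that every hull spans a proper subspace. On an open set these subspaces vary continuously and are carried to one another by belief updates. Histories with nearly equal effects turn this relation into an isomorphism of Lie algebras, which identifies the two filters.

### 4.2. Distinction from MDPs

In an MDP there are only $|\mathcal A|^S$ deterministic stationary policies, so one policy cannot determine a continuum of transition probabilities. In a POMDP, the same finite set of parameters governs infinitely many decisions. Theorem 4.4 shows that history length plays the role that goal depth plays for Richens et al. (2025). This holds even for $\gamma=0$, where the agent looks one step ahead.

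The object recovered also differs from earlier results with observable goals. Under aliasing we obtain $T$ and $E$ themselves. By (1), they give the predictive kernel $P(o\mid h,a)$ up to an error $O(\tau^{|h|})$ caused by the unknown initial belief.

### 4.3. Why Restrictions Are Necessary

**On the environment.** Take two states and a sensor that reports the state correctly with probability $3/4$. Let one action keep the state with probability $5/8$, and let the other flip it with probability $5/8$. Reward the observation $1$, with $\gamma=\eta=0$ and a non-uniform $b_0$.

After any observation, the reported state has posterior probability at least $9/14$. The optimal action is therefore a nonconstant function of the last observation, with a uniform margin. The same agent is optimal in an open set of POMDPs, so identification fails.

**On the internal model.** Suppose $\theta'$ has a nowhere dense set of recurrent beliefs and assigns distinct beliefs to distinct histories. Its reachable beliefs then have nowhere dense closure, and $\varphi$ is unconstrained on them. Every agent is based on such a model, because its belief stores the whole history.

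## 5. Related Work

The claim that a good regulator must model its system goes back to Conant and Ashby (1970). Besides the work discussed in the introduction, Cifuentes (2026) recovers hidden transitions from goals stated on hidden states, and Nayebi (2026) recovers predictive states from families of bets. Letcher et al. (2026) recover MDP kernels from numerical $Q$-values and known rewards. Several of the many-goal results tolerate constant regret. We need vanishing regret for exact recovery, but use only one goal and only the chosen actions.

The closest identification result is the inverse filtering theorem of Mattila et al. (2020), which determines a hidden Markov model from its numerical posteriors. Here the posteriors are unseen, and the rule that converts them into actions is unknown.

Several tools are borrowed. The representation of $V$ as a maximum of linear functions is due to Smallwood and Sondik (1973). The covering in (F1) is of the kind used to build blenders (Bonatti and Díaz, 1996). Extracting flows from elements near the identity to prove rigidity is a known method for non-discrete groups (Nakai, 1994; Loray and Rebelo, 2003). Lemma A.3 adapts it to Bayes filters.

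## 6. Conclusion

In generic fine-grained POMDPs, optimality for one nontrivial discounted reward fixes the Bayes filter within that class. Under aliasing it fixes the hidden transition and emission matrices. Neither a family of goals nor a reset mechanism is required.

These are identification results. We give no efficient extraction algorithm, and the constants in Theorem 4.4 are not explicit. It remains open whether the reward can also be recovered, and whether the agent's own trajectories suffice when $\eta=0$.

## A. Appendix

### A.1. Plans and Pasts

Plans form a compact space in the product topology, and $\alpha_\sigma$ is continuous in $(\sigma,\theta)$. Locally the entries of $\theta$ are bounded below. The first two $\theta$-derivatives of the probability of a $j$-step path are therefore at most $Cj^2$ times that probability. Since $\sum j^2\gamma^j<\infty$, the functions $\alpha_\sigma(\theta)$ are locally bounded in $C^2$, uniformly in $\sigma$. We extend $V$ to unnormalized beliefs by the same formula.

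Differentiating the belief recursion in $\theta$ gives a series that converges uniformly by (1). Hence $b(\omega)$ and its $\theta$-derivative are continuous in $(\omega,\theta)$.

Let $\theta$ be fine-grained, and put $U=\bigcup_w\Omega\cdot w$, including the empty word. This set is open. It is connected, because (F2) joins each $\Omega\cdot xw$ to $\Omega\cdot w$ inside $U$. By (F1),
$$U=\bigcup_xU\cdot x=\bigcup_v\Omega'\cdot v .$$

A **past** of $y\in U$ is a left-infinite word $\omega$ such that $y\in U\cdot u$ for every suffix $u$ of $\omega$. Every $y\in U\cdot u$ has a past ending in $u$. If $\omega$ is a past of $y$, then $b(\omega)=y$ by (1), and $\omega x$ is a past of $y\cdot x$. Together with (1), this shows that $U$ is a dense subset of $\Lambda$. Since each $U\cdot u$ is open, we also have:

> **(P)** If $\omega$ is a past of $y$ and $y_j\to y$ in $U$, then the $y_j$ have pasts $\omega_j\to\omega$.

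Call a set *invariant* if every belief update maps it into itself.

**Lemma A.1.** *Let $e(\omega,\tilde\omega)$ be a continuous vector-valued function. Let $\Psi(y)$ be the span of its values over pairs of pasts of $y$. Suppose $\Psi(y)N_x\subset\Psi(y\cdot x)$ for invertible matrices $N_x$. Then the set $U_1\subset U$ on which $\dim\Psi$ is maximal is open and invariant. On $U_1$, the map $\Psi$ is continuous and $\Psi(y\cdot x)=\Psi(y)N_x$.*

*Proof.* Choose a basis of $\Psi(y)$ among the values of $e$. By (P), at nearby points $\Psi$ contains vectors close to this basis. They are independent, and by maximality they span. This gives openness and continuity. The remaining claims follow by comparing dimensions. ∎

### A.2. Generic POMDPs

Write $\mathfrak{sl}_S$ for the real traceless $S\times S$ matrices.

**Lemma A.2.** *Almost every POMDP is generic. If $\theta$ is generic, then:*

*(a) the only subspaces of $\mathfrak{sl}_S$ preserved by conjugation with all $M_x$ are $0$ and $\mathfrak{sl}_S$;*

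*(b) if $\theta$ is also fine-grained, there are non-scalar matrices $g_j\propto M_{v_j}M_{u_j}^{-1}$ with $g_j\to I$.*

*Proof.* Conditions (G1) and (G2) exclude the zeros of finitely many nonzero polynomials.

For (G3), it suffices to give, for each pair of words, one stochastic parameter at which the matrices are not proportional. This parameter need not be positive. Let $T^a$ move state $1$ to state $2$ with probability $1/2$ and otherwise keep the state. Observation $o$ then acts on the odds $\zeta=b_2/b_1$ by $\zeta\mapsto c_o(1+2\zeta)$, where $c_o=E(o\mid2)/E(o\mid1)$. From $\zeta=0$, the observations $o_1,\dots,o_n$ lead to
$$\sum_{k=1}^n2^{k-1}c_{o_n}\cdots c_{o_{n-k+1}} .$$
This polynomial determines the word, and $(c_o)$ ranges over a set with nonempty interior. So (G3) holds almost everywhere.

(a) Let $W$ be such a subspace. It is preserved by conjugation with $d=M_{(a,o)}^{-1}M_{(a,o')}$. By (G2), it is spanned by diagonal matrices and some off-diagonal matrix units $e_{ij}$.

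By (G1), $M_xe_{ij}M_x^{-1}$ has no zero entry. So $W$ contains all off-diagonal units or none. Therefore either $W$ or its orthogonal complement for the trace form consists of diagonal matrices, and both subspaces are preserved.

If $X$ and $M_xXM_x^{-1}$ are both diagonal, positivity of $M_x$ forces $X$ to be scalar. A traceless scalar is zero. Hence $W$ is $0$ or $\mathfrak{sl}_S$.

(b) Rescale the matrices $M_{(a_0,o)}$ to norm one, and let $\kappa$ be their largest condition number. The $|\mathcal O|^n$ products of length $n$ lie in a ball of dimension $S^2$. Two of them, $M_u$ and $M_v$, are within $C|\mathcal O|^{-n/S^2}$ of each other. By (F3),
$$\|M_vM_u^{-1}-I\|\le C\kappa^n|\mathcal O|^{-n/S^2}\to0 .$$
The quotient is non-scalar by (G3). ∎

### A.3. Rigidity of the Filter

For a row vector $b$, let $b^\perp$ be its Euclidean orthogonal complement.

**Lemma A.3.** *Let $\theta$ be generic and fine-grained, and let $\theta'$ be generic with $S'$ states. Let $U_1\subset U$ be nonempty, open and invariant. Suppose $\Psi$ maps $U_1$ continuously to the $k$-dimensional subspaces of $\mathbb R^{S'}$, where $0<k<S'$, and*
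$$\Psi(b\cdot x)=\Psi(b)M'_x .$$
*Then $S'=S$, and for some invertible $P$ one of the following holds:*

*(i) $k=1$ and $M'_x\propto P^{-1}M_xP$ for all $x$;*

*(ii) $S\ge3$, $\Psi(b)=b^\perp P$, and $M'_x\propto P^{-1}M_x^{-\top}P$ for all $x$.*

*Proof.* **Step 1: only scalars preserve every $\Psi(b)$.** The matrices $Y$ with $\Psi(b)Y\subset\Psi(b)$ for all $b$ form a linear space containing $I$. By equivariance, it is preserved by $Y\mapsto M'_xYM_x'^{-1}$. It does not contain all matrices. By Lemma A.2(a), its traceless part is zero.

**Step 2: a flow.** Take $g_j\propto M_{v_j}M_{u_j}^{-1}$ from Lemma A.2(b), and let $g_j'\propto M'_{v_j}M_{u_j}'^{-1}$ have norm one. If $b$ and $b\cdot g_j$ lie in $U_1$, then $(b\cdot g_j)\cdot u_j=b\cdot v_j$. Hence
$$\Psi(b\cdot g_j)=\Psi(b)g_j'. \tag{3}$$
Every limit point of $g_j'$ preserves all $\Psi(b)$, so it is $\pm I$. After rescaling, we may write
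$$g_j=e^{\epsilon_jX_j},\qquad g_j'=e^{\epsilon_jY_j},$$
with $\epsilon_j\to0^+$, traceless $X_j,Y_j$, and $\|(X_j,Y_j)\|=1$. Pass to a limit $(X,Y)\neq0$. Apply (3) or its inverse about $|s|/\epsilon_j$ times and let $j\to\infty$. This gives
$$\Psi(b\cdot e^{sX})=\Psi(b)e^{sY} \tag{4}$$
for as long as the path from $b$ stays in $U_1$.

**Step 3: an isomorphism.** Let $\mathfrak h$ be the set of all traceless pairs satisfying (4). The Lie–Trotter formulas for sums and commutators show that $\mathfrak h$ is a Lie algebra. By equivariance, it is preserved by conjugation with $(M_x,M'_x)$.

If $(0,Y)\in\mathfrak h$, then $Y=0$ by Step 1. So $\mathfrak h$ is the graph of a homomorphism $\Phi$. Its domain is nonzero, and hence equals $\mathfrak{sl}_S$ by Lemma A.2(a). By the same lemma, its image is $0$ or $\mathfrak{sl}_{S'}$.

Suppose the image is $0$. Then $\Psi$ is locally constant. Since $U_1\subset\Lambda$, a ball on which $\Psi$ is constant contains some $\Delta\cdot w$. Then $\Psi(b)M'_w$ does not depend on $b$. So $\Psi$ is constant, which contradicts Step 1.

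Thus $\Phi$ is onto. As $\mathfrak{sl}_S$ is simple, $\Phi$ is an isomorphism and $S'=S$.

**Step 4: its form.** Every automorphism of $\mathfrak{sl}_S$ is $X\mapsto P^{-1}XP$ or, for $S\ge3$, $X\mapsto-P^{-1}X^\top P$. The identity
$$\Phi(M_xXM_x^{-1})=M'_x\Phi(X)M_x'^{-1}$$
gives the stated form of $M'_x$ in each case.

By (4), $\Phi(X)$ preserves $\Psi(b)$ whenever $bX\in\mathbb Rb$. The only proper nonzero subspace preserved by all such $X$ is $\mathbb Rb$. The only one preserved by all their transposes is $b^\perp$. Therefore $\Psi(b)$ is $\mathbb RbP$ in the first case and $b^\perp P$ in the second. ∎

### A.4. Where the Value Function Can Bend

Countably many open sets cover the fine-grained POMDPs, with $a_0,x_1,\Omega,\Omega'$ fixed on each. We work in one of them.

**Lemma A.4.** *For every open ball $B\subset\Delta$, the union $Z$ of the sets $B\cdot w$ over $a_0$-words $w$ contains almost every point of $\Omega$.*

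*Proof.* By (F1) and (1), the open set $Z$ is dense in $\Omega$. Choose a finite set $\mathcal W$ of nonempty $a_0$-words $u$ such that the sets $\Omega\cdot u$ cover $\overline\Omega$. Choose Lipschitz functions $\chi_u\ge0$ that vanish outside $\Omega\cdot u$ and sum to one on $\Omega$.

Let $B_0\subset\Omega$ be any ball, and draw $y_0$ uniformly from it. Given $y_{i-1}$, draw $u_i$ with probability $\chi_{u_i}(y_{i-1})$. Define $y_i\in\Omega$ by $y_i\cdot u_i=y_{i-1}$. For a sequence of blocks $w=u_n\cdots u_1$, the joint density of these blocks and $y_n=y$ is
$$f_w(y)=\frac{\mathbb 1_{B_0}(y\cdot w)}{|B_0|}\;\frac{|\det M_w|}{(yM_w\mathbf 1)^S}\;\prod_{i=1}^n\chi_{u_i}(y\cdot u_n\cdots u_i).$$

Call $(w,y)$ *good* if $\Delta\cdot w\subset B_0$ and, for each $i$, the $i$-th factor of the product is at least $c/(n-i+1)^2$. The second requirement fails with probability at most $c|\mathcal W|\pi^2/6$. The first fails with probability tending to zero, by (1). For a small fixed $c$ and large $n$, the pair is good with probability at least $1/2$.

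Now move $y$ by at most $r$, where $r$ is less than the distance from $\Omega$ to $\partial\Delta$. The $i$-th factor changes by at most $Cr\tau^{n-i+1}$. The Jacobian changes by a bounded factor, because the entries of $M_w\mathbf 1$ are within a factor $1/\min T^{a_0}$ of each other. Since $\sum j^2\tau^j<\infty$, there are $r,c_1>0$, independent of $B_0$ and $n$, such that
$$f_w(\tilde y)\ge c_1f_w(y)\quad\text{whenever }(w,y)\text{ is good and }|\tilde y-y|\le r .$$

By compactness, $Z$ fills a fraction at least $c_2>0$ of every $r$-ball centered in $\overline\Omega$. Integrate the inequality over good $y$ and over $\tilde y\in Z$ within distance $r$, and sum over the block sequences. This gives $\Pr(y_n\in Z)\ge c_1c_2/2$.

If $y_n\in Z$, then $y_0\in Z$. So $Z$ fills a fixed fraction of every ball $B_0\subset\Omega$. The Lebesgue density theorem finishes the proof. ∎

Let $\Omega''$ be the convex open set of beliefs $q$ with $q\cdot D^{o_1}\in\Omega'$. Fix $\theta$ and a nonzero row vector $z$ with $z\mathbf 1=0$. For small $t$, define $\theta_t$ by replacing $T^{a_1}$ with $T^{a_1}+t\mathbf 1z$. Given a ball $B$, call $q\in\Omega''$ **exceptional at $t$** if, in $\theta_t$, the belief $q\cdot D^{o_1}$ lies in no set $B\cdot w$.

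**Lemma A.5.** *For almost every line $q_0+\mathbb Rz$, the following holds. For every function $s(t)$ that is differentiable almost everywhere, $q_0+s(t)z$ is exceptional at $t$ only for a null set of $t$.*

*Proof.* The set $N=\Omega\setminus Z$ is null by Lemma A.4. It does not depend on $t$, since $a_1\ne a_0$.

Let $q$ be exceptional at $t$. Then $q\cdot D^{o_1}\in N$. By (F1), we can write $q=bT^{a_1}+tz$ with $b\in\Omega$, so that $q\cdot D^{o_1}=b\cdot x_1$ in $\theta_t$. Hence $b\in N$ too. Thus $q$ lies in one fixed null set, and $q-tz$ lies in another.

Almost every line parallel to $z$ meets both sets in one-dimensional null sets. On such a line, at exceptional times, both $s(t)$ and $s(t)-t$ take values in fixed null sets. A function has derivative zero at almost every differentiability point in the preimage of a null set (Serrin and Varberg, 1969). So $s'=0$ and $s'=1$ at almost every exceptional time, and these times form a null set. ∎

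Call a set $F$ of beliefs **flat** if, for every word $w$, a single plan is optimal throughout $F\cdot w$. The set of beliefs at which a plan is optimal is convex, so convex hulls of flat sets are flat.

**Lemma A.6.** *Fix a goal. For almost every fine-grained $\theta$, if some open ball is flat, then the goal is trivial.*

*Proof.* **Step 1: reduction to two variables.** Fix a rational ball $B$, a word $v$ and a direction $z$. Consider a family $\theta_t$, and a compact segment $\{q_0+sz:0\le s\le\ell\}\subset\Omega''$ of a line provided by Lemma A.5. Put
$$u(s,t)=V\big((q_0+sz)D^{o_1}M_v\big),$$
where $V$ and $M_v$ are computed in $\theta_t$. This function is convex in $s$. If $B$ is flat in $\theta_t$, then $u(\cdot,t)$ is affine near every non-exceptional point.

**Step 2: bending points move with bounded variation.** The function $u$ is a maximum of functions that are uniformly bounded in $C^2$. So $u+C(s^2+t^2)$ is convex for some $C$.

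The gradient of a convex function has locally bounded variation. By the coarea formula, so does the indicator of almost every sublevel set of each of its components (Evans and Gariepy, 1992, Chapters 5 and 6). Integrate the indicator of $\{\partial_su\le\lambda\}$ over $s$. For almost every $\lambda$, the function
$$s_\lambda(t)=\big|\{s\in(0,\ell):\partial_su(s,t)\le\lambda\}\big|$$
thus agrees almost everywhere with a function of bounded variation. The latter is differentiable almost everywhere. Fix a countable dense set of such $\lambda$.

**Step 3: there is no bending.** Suppose $B$ is flat in $\theta_t$ and $u(\cdot,t)$ is not affine. For some $\lambda$ in our countable set, $0<s_\lambda(t)<\ell$. The slope is at most $\lambda$ to the left of this point and exceeds $\lambda$ to its right. So $q_0+s_\lambda(t)z$ is exceptional at $t$. By Lemma A.5, this happens only for a null set of $t$.

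Apply this to a countable dense family of segments, and use continuity of $V$ and Fubini's theorem. For almost every $\theta$ in which $B$ is flat, the function $q\mapsto V(qD^{o_1}M_v)$ is affine on every segment of $\Omega''$ parallel to $z$. Discard the countably many null sets arising from all $B$, all $v$ and a basis of directions $z$.

**Step 4: conclusion.** A supporting affine function at $q\in\Omega''$ now agrees with this convex function on a segment through $q$ in each basis direction. It therefore agrees on their convex hull, which is a neighborhood of $q$.

So $V$ is locally affine on every $\Omega'\cdot v$, and hence affine on the connected set $U$. A plan optimal at one point of the open set $U$ is then optimal on all of $U$, and on its closure $\Lambda$. Its first action shows that the goal is trivial. ∎

### A.5. Proof of the Theorems

#### Proof of Theorem 4.1

Take $\theta$ generic and outside the null set of Lemma A.6. Since the goal is nontrivial, no flat set spans $\mathbb R^S$. Write $U'$ and $b'(\omega)$ for the objects of Appendix A.1 in the model $\theta'$.

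**Step 1: the agent produces flat sets.** For $y\in U'$, let
$$F(y)=\{b(\omega):\omega\text{ is a past of }y\text{ in }\theta'\}.$$
These are true beliefs that the agent represents by the one internal belief $y$.

By Baire's theorem, for a dense set of $y\in U'$ the rule $\varphi$ is locally constant at $y\cdot w$ for every word $w$. Fix such a $y$, a word $v$ and a past $\omega$ of $y$. Let $h_n$ be the suffix of $\omega$ of length $n$. The agent's continuation after $h_nv$ converges to the plan $w\mapsto\varphi(y\cdot vw)$.

Each continuation is optimal at $b_0\cdot h_nv$, so the limit plan is optimal at $b(\omega)\cdot v$. The limit does not depend on $\omega$. Hence $F(y)$ is flat. By (P) and compactness of the space of plans, every finite subset of $F(y)$ is flat for every $y\in U'$.

**Step 2: rigidity.** It follows that $\Psi(y)=\operatorname{span}F(y)$ is a proper nonzero subspace. It satisfies $\Psi(y)M_x\subset\Psi(y\cdot x)$. Apply Lemma A.1 in $\theta'$ to obtain an open invariant set $U_1'$. Then apply Lemma A.3 with the roles of $\theta$ and $\theta'$ exchanged.

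Case (ii) is impossible. To see this, fix $y_0\in U_1'$. Choose a basis of the hyperplane $\Psi(y_0)$ inside $F(y_0)$, and let $p$ be its barycenter. The condition $p\in\Psi(y)=y^\perp P$ is one linear equation in $y$. Since $S\ge3$, it has solutions $y\ne y_0$ arbitrarily near $y_0$.

By (P), for such $y$ the set $F(y)$ contains a basis of $\Psi(y)$ close to the first basis. The coefficients of $p$ in it are positive. We obtain two flat simplices in different hyperplanes, each with $p$ in its relative interior. A plan optimal at $p\cdot w$ is then optimal on the images of both under $w$. So their union is flat and spans $\mathbb R^S$, a contradiction.

Therefore $S'=S$ and, after renaming $P$, $M'_x=\kappa_xP^{-1}M_xP$. The matrix $P^{-1}dP$ is diagonal and $d$ has distinct entries. So $P$ is diagonal after relabelling states. Positivity of $M_x$ and $M'_x$ gives $\kappa_x>0$ and lets us take $P$ positive. This proves (2).

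**Step 3: the hidden parameters.** The matrix $M_{(a,o)}'^{-1}M'_{(a,o')}$ does not depend on $a$. Hence $\kappa_{(a,o)}=k_am_o$ for positive numbers $k_a,m_o$. Put $g=P\mathbf 1$ and $v=(Em)\odot g$, where $\odot$ is the entrywise product. The identity $\sum_oM'_{(a,o)}\mathbf 1=\mathbf 1$ reads
$$k_aT^av=g\qquad\text{for all }a. \tag{5}$$

Thus $v$ is an eigenvector of $(T^{a_0})^{-1}T^{a_1}$. This matrix has distinct eigenvalues for almost every $\theta$, as the example $T^{a_0}=I$ with a suitable triangular $T^{a_1}$ shows. So the two transition matrices leave finitely many possible directions for $v$. We exclude the nonconstant ones.

- If $|\mathcal A|\ge3$, then $T^{a_2}v\propto T^{a_0}v$ fails for almost every third transition matrix $T^{a_2}$.
- If $|\mathcal O|<S$, then (5) puts the entrywise quotient $v/(T^{a_0}v)$ in the column space of $E$. This quotient is nonconstant by Perron's theorem. Modulo $\mathbf 1$, the column space is spanned by $|\mathcal O|-1<S-1$ freely varying vectors. For almost every $E$, it contains none of the finitely many quotients.

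In both cases $v\propto\mathbf 1$. Then $P$ is scalar and $Em\propto\mathbf 1$. Summing (2) over $o$ gives $T'^a=T^a$, and hence $D'^o\propto D^o$.

If $|\mathcal O|<S$, almost every $E$ has full column rank. Then $m$ is constant and $E'=E$. ∎

#### Proof of Theorem 4.3

(a) Put $H_o=\operatorname{diag}(H_{\cdot o})$ and $N_o=|\mathcal O|M_{(a_0,o)}$. As $\varepsilon\to0$, we have $N_o^{\lfloor t/\varepsilon\rfloor}\to e^{tH_o}$. Since $\sum_oH_o=0$,
$$\prod_oN_o=I+\varepsilon^2A+O(\varepsilon^3),\qquad A=|\mathcal O|G^{a_0}+\sum_{o<o'}H_oH_{o'} .$$
Powers of this product converge to $e^{tA}$.

Let $\Gamma$ be the semigroup generated by the positive scalars and by $e^{tH_o},e^{tA}$ for $t\ge0$. Every element of $\Gamma$ is a limit, as $\varepsilon\to0$, of multiples of $a_0$-word matrices.

For the column with distinct differences, polynomials in $\operatorname{ad}H_o$ isolate each off-diagonal entry of $A$. So $A$, the $H_o$ and $\pm I$ generate the full matrix Lie algebra. When a family of matrices generates this algebra, products of their forward exponentials contain an open set (Jurdjevic and Sussmann, 1972). Hence $\Gamma$ has nonempty interior.

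Elements of $\Gamma$ are nonnegative, so an interior element is positive. It fixes an interior belief $p$. Then $p\cdot\Gamma$ contains a closed ball $\overline\Omega$ around $p$, which we take in the interior of $\Delta$.

Let $\Omega'$ be the concentric ball of half the radius. Finitely many sets $\Omega'\cdot g$ with $g\in\Gamma$ cover $\overline\Omega$. For small $\varepsilon$, the cover survives when each $g$ is replaced by a nonempty word approximating it. All remaining conditions hold because $|\mathcal O|M_x\to I$ for every letter.

(b) Write $M_{a,\ell}=T^a\operatorname{diag}(\ell)$. Let $\ell_a$ be the normalization of $(p_i/(pT^a)_i)_i$, so that $p\cdot M_{a,\ell_a}=p$. As $\ell$ ranges over $\mathcal K$, the beliefs $p\cdot M_{a_0,\ell}$ cover a closed ball $\overline\Omega$ around $p$.

Choose a ball $\Omega'\subset\Omega$ around $p$ with closure inside $\Omega\cdot M_{a_1,\ell_{a_1}}$. Finitely many sets $\Omega'\cdot M_{a_0,\ell}$ cover $\overline\Omega$. Both properties survive when each $\ell$ is replaced by a normalized column of $E$ within a small distance $r$. This gives (F1).

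For small $r$, the sets $\Omega\cdot M_{a,\ell}$ and $\Omega\cdot M_{a,\tilde\ell}$ meet whenever $|\ell-\tilde\ell|\le3r$. Such steps connect any $r$-dense subset of the convex set $\mathcal K$. For each $a$, one of the corresponding sets contains $p$. This gives (F2).

Finally, the condition numbers are bounded over $\mathcal K$, while $|\mathcal O|\to\infty$ as $r\to0$. This gives (F3). ∎

#### Proof of Theorem 4.4

The converse holds because $Q$ is Lipschitz in $(b,\theta)$, and $b_0\cdot h$ is Lipschitz in $\theta$ uniformly in $h$. We prove the upper bound.

**Step 1: the switching surface.** Near a sharp switch with direction $z$, the equation $I_a(b-fz,\theta)=0$ defines a Lipschitz function $f(b,\theta)$. It has the sign of $I_a$ and is comparable to it in size. It also satisfies $f(b+sz,\theta)=f(b,\theta)+s$. Countably many such neighborhoods cover all pairs of a sharp switch and a parameter.

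By Rademacher's theorem and this translation identity, for almost every $\theta$ the function $f$ is jointly differentiable at a dense set of zeros of $f(\cdot,\theta)$. Call these zeros *smooth*.

Write the sharp switch as $q\cdot D^{o_1}M_v$ with $q\in\Omega''$, and pull $z$ back to a direction $z'$ at $q$. Consider a family $\theta_t$ defined by $z'$. Each nearby line parallel to $z'$ meets the pulled-back zero set at a point that is Lipschitz in $t$. By Lemma A.5 and Fubini's theorem, for almost every $\theta$ the zero set meets $\bigcup_wB\cdot w$ for every rational ball $B$.

Hence every nonempty open invariant subset of $U$ contains a smooth zero. Fix such a $\theta$, also outside the null sets in the proof of Theorem 4.1.

**Step 2: an undetected direction.** If the bound fails, there are $\theta_j\to\theta$ and agents satisfying the hypothesis with
$$\epsilon_j=\|\theta_j-\theta\|>j(\delta_j+\tau^{L_j}).$$
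Pass to a subsequence along which $(\theta_j-\theta)/\epsilon_j\to\dot\theta\ne0$. Dots denote derivatives along $\dot\theta$.

Let $y$ be a smooth zero and $\omega$ a past of it. By (P), the points $y\pm\epsilon_jj^{-1/2}z$ have pasts tending to $\omega$. Let $h_j^\pm$ consist of their last $L_j$ letters. For large $j$, $\delta_j$-optimality in $\theta$ forces action $a$ at $h_j^+$ and forbids it at $h_j^-$.

Therefore, in $\theta_j$, we have $I_a\ge-\delta_j$ at $h_j^+$ and $I_a\le\delta_j$ at $h_j^-$. Both beliefs in $\theta_j$ equal $y+\epsilon_j\dot b(\omega)+o(\epsilon_j)$. Passing from $I_a$ to $f$ and dividing by $\epsilon_j$ gives
$$\partial_bf(y,\theta)[\dot b(\omega)]+\partial_\theta f(y,\theta)[\dot\theta]=0. \tag{6}$$

**Step 3: $\dot b$ is a vector field.** For $y\in U$, let $\Psi(y)$ be spanned by $b(\omega)+\dot b(\omega)-\dot b(\tilde\omega)$, over pairs of pasts of $y$. Differentiating the belief update gives $\Psi(y)M_x\subset\Psi(y\cdot x)$.

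By (6), $\Psi(y)$ is a proper subspace at smooth zeros. The set $U_1$ of Lemma A.1 contains one. So Lemma A.3 applies with $\theta'=\theta$.

In case (ii), $d$ would be conjugate to a multiple of $d^{-1}$. With its entries sorted, this gives $d_1/d_2=d_{S-1}/d_S$, contrary to (G2). Hence $\dim\Psi=1$ on $U$. Thus $\dot b(\omega)=\xi(y)$ for all pasts $\omega$ of $y$, where the vector field $\xi$ is continuous by (P).

**Step 4: the field is projective.** Let $\mathfrak p\cong\mathfrak{sl}_S$ be the Lie algebra of fields $X^\sharp(b)=\frac{d}{ds}\big|_{s=0}\,b\cdot e^{sX}$. Write $M^*$ for pullback by $b\mapsto b\cdot M$. The differentiated belief update says
$$M_x^*\xi-\xi=(\dot M_xM_x^{-1})^\sharp\in\mathfrak p. \tag{7}$$

Pullbacks preserve $\mathfrak p$. So $g_j^*\xi-\xi\in\mathfrak p$ wherever it is defined, for the matrices $g_j$ of Lemma A.2(b), normalized to determinant one. Divide by $\|\log g_j\|$ and pass to a limit in the sense of distributions. Since $\mathfrak p$ is finite-dimensional, $[X^\sharp,\xi]\in\mathfrak p$ for some nonzero traceless $X$.

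By (7), the traceless matrices with this property form a subspace preserved by conjugation with every $M_x$. By Lemma A.2(a), it is all of $\mathfrak{sl}_S$. Thus bracketing with $\xi$ is a derivation of $\mathfrak p$.

All derivations of $\mathfrak{sl}_S$ are inner. So for some $X_0$, the field $\xi-X_0^\sharp$ commutes with $\mathfrak p$. Commuting with the constant fields makes it locally constant, and commuting with a dilation then makes it zero. Now (7) gives, for some scalars $c_x$,
$$\dot M_x=M_xX_0-X_0M_x+c_xM_x .$$

**Step 5: the direction vanishes.** The derivative of $d$ is diagonal, so $X_0$ is diagonal. As in the proof of Theorem 4.1, $c_{(a,o)}=k_a+m_o$. Put $g=X_0\mathbf 1$ and $v=g+Em$. The identity $\sum_o\dot M_{(a,o)}\mathbf 1=0$ reads
$$T^av=g-k_a\mathbf 1 .$$

Hence $\big(I-(T^{a_0})^{-1}T^{a_1}\big)v\in\mathbb R\mathbf 1$. The eigenvalue $1$ is algebraically simple, so $v\in\mathbb R\mathbf 1$. Then $g$ and $Em$ are constant vectors. Full column rank of $E$ makes $m$ constant.

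Thus $\dot M_{(a,o)}$ is a multiple of $M_{(a,o)}$, by a factor independent of $o$. The row sums force this factor to be zero. So $\dot\theta=0$, a contradiction. ∎
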